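# On the Axiomatization of the Bipolar Possibility Relation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to choose between two options is to follow the strongest reason, counting a drawback of either option as a reason for the other. Dubois, Fargier, and Bonnefon characterized this rule, the bipolar possibility relation, among all relations on the subsets of a finite set of arguments. We give a short, self-contained proof of both directions of their theorem. A change of variables turns every argument into a pro, and a pigeonhole observation on cycles of length three yields the common importance scale. The proof also shows that five of the original requirements follow from the remaining ones. We then consider their characterization of a lexicographic refinement of the rule. It fails as printed, and the same change of variables proves it under the added condition that a pro and a con of equal importance cancel.

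## 1. Introduction

A person weighing pros and cons can often say which of two considerations matters more without being able to say by how much. Numerical models such as Cumulative Prospect Theory (Tversky & Kahneman, 1992) then ask for too much information. Possibility theory (Lewis, 1973; Dubois, 1986) needs only a ranking, since it evaluates a set by its most important member, but its basic comparison involves a single polarity.

Following earlier work by Dubois and Fargier (2005, 2006), Dubois, Fargier, and Bonnefon (2008), hereafter DFB, studied an extension of this comparison to two polarities. Their main result (their Theorem 1) characterizes it by axioms on an abstract preference relation over sets of finitely many arguments. Their proof tracks polarities throughout. It uses nine cases to show that the strength of arguments is transitive, and four to pass from arguments to sets. In the converse direction, one axiom alone takes three cases of four subcases each.

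The purpose of this note is to remove those case analyses. We move the cons across the comparison sign in the *abstract* relation, before any scale is known to exist. This operation commutes with unions, so the passage from arguments to sets becomes a single step with one polarity. For transitivity we consider a cycle instead of a chain, because a cycle can be rotated until its first two members have the same polarity. No result of DFB, and no other representation theorem, is assumed.

Sections 2 and 3 recall the rule and the axioms. Section 4 presents the theorem and the two propositions that lead to it. Section 5, on which the main proof does not depend, treats the lexicographic refinement. Sections 6 and 7 discuss earlier work and conclude. Appendix A contains the complete proofs.

## 2. A Framework for Pros and Cons

Throughout, $X$ is a finite set of arguments, and an option is identified with the subset of arguments that apply to it. A *weighting* consists of:

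- a partition of $X$ into pros $X^+$, cons $X^-$ and null arguments $X^0$, with $X^0\neq X$;
- an importance map $\pi$ from $X$ to a totally ordered scale, taking the bottom value exactly on $X^0$.

The condition $X^0\neq X$ is DFB's standing assumption that $\pi$ is non-trivial. Only the order of the scale matters, so we take its levels to be integers, with bottom $0$. Write $A^+=A\cap X^+$, $A^-=A\cap X^-$ and $\mathrm{OM}(A)=\max_{x\in A}\pi(x)$, with $\mathrm{OM}(\emptyset)=0$.

**Definition 1.** $A\succeq^{\mathrm{BiPoss}}B\iff \mathrm{OM}(A^+\cup B^-)\ge \mathrm{OM}(B^+\cup A^-)$.

**Example 1** (Lucile's flats). *Lucile hesitates between a noisy flat with a garden, $A=\{garden, noise\}$, and a damp flat with a view, $B=\{view, damp\}$. Her reasons for taking the first are $\{garden, damp\}$, and her reasons for taking the second are $\{view, noise\}$. The rule compares the most important members of these two lists. Once the lists are drawn up, polarity plays no further part.*

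## 3. Axioms for Bipolar Set-Relations

Let $\succeq$ be a relation on $2^X$, with asymmetric part $\succ$ and symmetric part $\sim$. It is *complete* if $A\succeq B$ or $B\succeq A$ for all $A,B$. It is *quasi-transitive* if $\succ$ is transitive, and a *weak order* if it is complete and transitive. Polarities are now read from the relation: $x$ belongs to $X^+$, $X^-$ or $X^0$ according as $\{x\}\succ\emptyset$, $\emptyset\succ\{x\}$ or $\{x\}\sim\emptyset$. All the axioms below are those of DFB.

### 3.1 Monotonic Bipolar Set-Relations

A *monotonic bipolar set-relation* is a reflexive, quasi-transitive relation with the following properties.

**Clarity of Arguments (CA).** Every singleton is comparable with $\emptyset$.

**Status Quo Consistency (SQC).** If $x\in X^0$, then $A\succeq B\iff A\cup\{x\}\succeq B\iff A\succeq B\cup\{x\}$.

**Non-Triviality.** $X^+\succ X^-$.

**Weak Unanimity.** If $A^+\succeq B^+$ and $A^-\succeq B^-$, then $A\succeq B$.

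**Positive Monotony.** If $C,C'\subseteq X^+$ and $A\succeq B$, then $A\cup C\succeq B\setminus C'$.

**Negative Monotony.** If $C,C'\subseteq X^-$ and $A\succeq B$, then $A\setminus C\succeq B\cup C'$.

(In the last axiom, DFB have the evident misprint $C\setminus A$ for $A\setminus C$.)

### 3.2 Simple Grounding

The *ground relation* $\succeq_{\mathbb X}$ on $\mathbb X=X\cup\{0\}$ is the restriction of $\succeq$ to the singletons and the empty set, the latter being denoted by $0$. The relation $\succeq$ is *simply grounded* if $\succeq_{\mathbb X}$ is a weak order and the next three axioms hold.

**$\mathbb X$-Monotony.** Let $w\succeq_{\mathbb X}v$ and $A\cap\{v,w\}=\emptyset$. If $A\cup\{v\}\succ B$ (resp. $\sim$), then $A\cup\{w\}\succ B$ (resp. $\succeq$). If $B\succ A\cup\{w\}$ (resp. $\sim$), then $B\succ A\cup\{v\}$ (resp. $\succeq$).

**Positive Cancellation (POSC).** If $x,y\in X^+$, $z\in X^-$, $\{x,z\}\sim\emptyset$ and $\{y,z\}\sim\emptyset$, then $\{x\}\sim\{y\}$.

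**Negative Cancellation (NEGC).** The same holds with $X^+$ and $X^-$ interchanged.

For a complete relation, the four clauses of $\mathbb X$-Monotony amount to two:

$$A\cup\{v\}\succeq B\ \Rightarrow\ A\cup\{w\}\succeq B,\tag{M1}$$

$$B\succeq A\cup\{w\}\ \Rightarrow\ B\succeq A\cup\{v\}.\tag{M2}$$

Indeed, the strict clauses are the contrapositives of (M2) and (M1), and the other two clauses are special cases of (M1) and (M2).

### 3.3 Order-of-Magnitude Axioms

**Global Negligibility (GNEG).** If $A\succ B$ and $C\succ D$, then $A\cup C\succ B\cup D$.

**Global Closeness Preservation (GCLO).** If $A\succeq B$ and $C\succeq D$, then $A\cup C\succeq B\cup D$.

## 4. Characterizing the Bipolar Possibility Relation

The equivalence of items 1 and 2 below is Theorem 1 of DFB. Item 3 lists what our construction uses.

**Theorem 1.** *Let $X$ be finite and let $\succeq$ be a relation on $2^X$. The following are equivalent:*

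1. *$\succeq$ is a complete, simply grounded, monotonic bipolar set-relation satisfying GNEG and GCLO.*
2. *$\succeq$ equals $\succeq^{\mathrm{BiPoss}}$ for some weighting.*
3. *$\succeq$ is complete and satisfies Non-Triviality, SQC, $\mathbb X$-Monotony, POSC, NEGC, GNEG and GCLO.*

Null arguments can be set aside by SQC. On the remaining ones, we carry out the rearrangement of Example 1.

**Definition 2.** *Let $\succeq$ be complete, with $X^0=\emptyset$. Its* unipolar form *$\unrhd$ is defined by*

$$S\unrhd T\iff S^+\cup T^-\succeq T^+\cup S^-.$$

We denote its asymmetric and symmetric parts by $\rhd$ and $\approx$, and abbreviate $\{x\}\unrhd\{y\}$ to $x\unrhd y$. The unipolar form loses no information, and it makes every argument a pro.

**Proposition 1.** *Let $\succeq$ be complete, with $X^0=\emptyset$. Then*

$$A\succeq B\iff A^+\cup B^-\unrhd B^+\cup A^-.$$

*Moreover, $\unrhd$ is complete, $\{x\}\rhd\emptyset$ for every $x$, and $\unrhd$ satisfies GNEG and GCLO if $\succeq$ does.*

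The grounding axioms then rank all arguments on one scale.

**Proposition 2.** *Let $\succeq$ be complete, with $X^0=\emptyset$. If it satisfies $\mathbb X$-Monotony, POSC and NEGC, then $\unrhd$ is a weak order on singletons.*

To finish the construction, we let $\pi$ encode this weak order. A comparison of two sets under $\unrhd$ is then obtained as a union of comparisons with at most one argument on each side.

## 5. The Lexicographic Refinement

Fix a weighting. For a level $\lambda>0$, put $A_\lambda=\{x\in A:\pi(x)=\lambda\}$, and call $t_\lambda(A)=|A_\lambda^+|-|A_\lambda^-|$ the *tally* of $A$ at that level.

**Definition 3.** *$A\succeq^{\mathrm{Lexi}}B$ if all the tallies of $A$ and $B$ agree, or if $t_\lambda(A)>t_\lambda(B)$ at the highest level where they differ.*

A relation $\succeq$ satisfies *preferential independence* if $A\succeq B\iff A\cup C\succeq B\cup C$ whenever $C$ is disjoint from $A\cup B$. It is an *unbiased refinement* of $\succeq^{\mathrm{BiPoss}}$ if it has the same ground relation and $A\succ^{\mathrm{BiPoss}}B$ implies $A\succ B$.

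Theorem 2 of DFB asserts that $\succeq^{\mathrm{Lexi}}$ is the only monotonic bipolar weak order with these two properties. Its proof treats a pair formed by a pro and a con of equal importance as indifferent to $\emptyset$. The stated hypotheses do not ensure this.

**Example 2.** *Let $X$ consist of a pro $p$ and a con $n$ of equal importance. Rank sets by their total value, where $p$ is worth $2$ and $n$ is worth $-1$:*

$$\{p\}\succ\{p,n\}\succ\emptyset\succ\{n\}.$$

*Being additive, this is a monotonic bipolar weak order satisfying preferential independence. The only strict preferences of $\succeq^{\mathrm{BiPoss}}$ are $\{p\}$ over $\emptyset$, $\emptyset$ over $\{n\}$, and $\{p\}$ over $\{n\}$, so $\succeq$ is an unbiased refinement. Yet $\{p,n\}\sim^{\mathrm{Lexi}}\emptyset$.*

It suffices to state the missing condition.

**Balance.** If $x\in X^+$, $y\in X^-$ and $\pi(x)=\pi(y)$, then $\{x,y\}\sim\emptyset$.

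**Theorem 2.** *Fix a weighting of a finite set $X$, and let $\succeq$ be a monotonic bipolar set-relation. The following are equivalent:*

1. *$\succeq$ is a weak order, satisfies preferential independence and Balance, and is an unbiased refinement of $\succeq^{\mathrm{BiPoss}}$.*
2. *$\succeq$ equals $\succeq^{\mathrm{Lexi}}$.*

## 6. Related Works

The closest work is the appendix of DFB, and three ingredients come from that paper. Reading a con of one option as a pro of the other is the motivation they give for Definition 1. On singletons, $\unrhd$ is the strength order that they define by cases. They also pass to sets by choosing a strongest argument and applying GNEG or GCLO, and they complete that step with the monotony axioms. Our comparison is with this journal version. We have not examined the proofs in its conference predecessors (Dubois & Fargier, 2005, 2006), and we know of no later proof.

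What we add is the use of their reading as an involution on all comparisons, together with the cycle argument for transitivity. The passage to sets then needs neither polarity cases nor Positive and Negative Monotony. In the converse, one dominance observation gives all three monotony axioms, and quasi-transitivity is a formal consequence of completeness, GNEG and GCLO.

With one polarity, the representation of a set-relation by a maximum is classical (Lewis, 1973; Dubois, 1986), and Halpern (1997) studies how an order on elements lifts to sets. Dubois and Fargier (2004, Theorems 3, 4 and 6) state unipolar counterparts of both characterizations. The unipolar steps below are short direct arguments of this familiar kind. Complementing the cons, as in our proof of Theorem 2, is the standard device of negating Boolean variables.

## 7. Conclusion

For finitely many arguments, the characterization of the bipolar possibility relation comes down to an involution, a fact about cycles of length three, and one union of comparisons. Quasi-transitivity, Weak Unanimity, Positive Monotony, Negative Monotony and transitivity of the ground relation can be dropped together from its hypotheses. The same involution yields the characterization of the lexicographic rule, provided Balance is added.

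## Appendix A. Proofs

Write $\tau(A,B)=(A^+\cup B^-,\ B^+\cup A^-)$. Thus $S\unrhd T$ means that the pair $\tau(S,T)$ belongs to $\succeq$.

*Proposition 1.* The map $\tau$ leaves each pro where it is and moves each con to the other side. It is therefore its own inverse, which gives the displayed equivalence. It commutes with exchanging the two sides, so $\unrhd$ is complete and $S\rhd T$ holds exactly when $\tau(S,T)$ belongs to $\succ$. It commutes with componentwise unions, so GNEG and GCLO carry over. Finally, $\{x\}\rhd\emptyset$ reads $\{x\}\succ\emptyset$ for a pro and $\emptyset\succ\{x\}$ for a con. $\square$

*Proposition 2.* Let $x,y,z$ be distinct, with $x$ and $y$ of the same polarity and $x\unrhd y$. Then $\mathbb X$-Monotony gives

$$y\unrhd z\Rightarrow x\unrhd z\qquad\text{and}\qquad z\unrhd x\Rightarrow z\unrhd y.\tag{1}$$

Indeed, for pros we have $\{x\}\succeq\{y\}$, and these are (M1) and (M2) with $A=\{z\}^-$, $B=\{z\}^+$. For cons we have $\{y\}\succeq\{x\}$, and they are (M2) and (M1) with $A=\{z\}^+$, $B=\{z\}^-$.

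Since $\unrhd$ is complete, a failure of transitivity would give a cycle $x\unrhd y\unrhd z\unrhd x$ of distinct arguments with at least one strict link. Two of the three have the same polarity. Rotate the cycle so that these are $x$ and $y$. By (1), $x\approx z$ and $y\approx z$.

If $z$ has the opposite polarity, this says $\{x,z\}\sim\emptyset$ and $\{y,z\}\sim\emptyset$, so POSC or NEGC gives $x\approx y$. Otherwise, (1) applied to $(y,z,x)$ gives $x\approx y$. No link is strict, a contradiction. $\square$

*Theorem 1.* Item 1 includes every condition of item 3.

**3 implies 2.** By SQC, deleting null arguments changes no comparison, and the same is true of $\succeq^{\mathrm{BiPoss}}$ when they are given importance $0$. We may thus assume $X^0=\emptyset$. Some argument remains, by Non-Triviality. Put

$$\pi(x)=|\{y\in X: x\unrhd y\}|\ \ge 1 .$$

By Proposition 2, $x\unrhd y\iff\pi(x)\ge\pi(y)$.

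Suppose $\mathrm{OM}(S)\ge\mathrm{OM}(T)$. If $S$ is empty, so is $T$, and $S\unrhd T$. Otherwise choose $s\in S$ of greatest importance, and consider the valid comparisons

$$\{s\}\unrhd\{t\}\quad(t\in T),\qquad\qquad \{r\}\rhd\emptyset\quad(r\in S).$$

Their left sides have union $S$ and their right sides have union $T$, so GCLO gives $S\unrhd T$. If $\mathrm{OM}(S)>\mathrm{OM}(T)$, they are all strict, and GNEG gives $S\rhd T$. Hence $S\unrhd T\iff\mathrm{OM}(S)\ge\mathrm{OM}(T)$. By Proposition 1, $\succeq$ is $\succeq^{\mathrm{BiPoss}}$.

**2 implies 1.** Definition 1 gives completeness, hence reflexivity and CA. It gives GNEG and GCLO because $\mathrm{OM}$ turns unions into maxima. If $A\succ B$ and $B\succ C$, then $A\cup B\succ B\cup C$ by GNEG, whereas $C\succeq A$ would give $B\cup C\succeq A\cup B$ by GCLO. So $A\succ C$, which is quasi-transitivity.

Let $u$ equal $\pi$ on $X^+$, $-\pi$ on $X^-$, and $0$ elsewhere on $\mathbb X$. Then $x\succeq_{\mathbb X}y$ reads

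$$\max(u(x),-u(y),0)\ \ge\ \max(u(y),-u(x),0).$$

The two sides are equal if $u(x)=u(y)$, and the left side exceeds each term on the right if $u(x)>u(y)$. So $\succeq_{\mathbb X}$ is the weak order represented by $u$, and $\succeq$ induces the given polarities. SQC is now immediate, and Non-Triviality reads $\mathrm{OM}(X)>0$. Weak Unanimity follows from GCLO and SQC. For a pro $x$ and a con $z$, $\{x,z\}\sim\emptyset$ means $\pi(x)=\pi(z)$, which gives POSC and NEGC.

Lastly, say that $A'$ *dominates* $A$ if $\mathrm{OM}(A'^+)\ge\mathrm{OM}(A^+)$ and $\mathrm{OM}(A'^-)\le\mathrm{OM}(A^-)$. By Definition 1, $A\succeq B$ implies $A'\succeq B'$ whenever $A'$ dominates $A$ and $B$ dominates $B'$. Adding pros, deleting cons, or replacing an argument by one with at least as large a value of $u$ produces a dominating set. This gives Positive Monotony, Negative Monotony, (M1) and (M2). $\square$

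*Theorem 2.* For $(S,T)=\tau(A,B)$ and $\lambda>0$, we have

$$|S_\lambda|-|T_\lambda|=t_\lambda(A)-t_\lambda(B).\tag{2}$$

**2 implies 1.** Tallies are compared lexicographically and add over disjoint unions. So $\succeq^{\mathrm{Lexi}}$ is a weak order satisfying preferential independence and Balance. Its ground relation is represented by the function $u$ above. If $\mathrm{OM}(S)>\mathrm{OM}(T)$, the difference (2) is positive at level $\mathrm{OM}(S)$ and zero above it. Hence $\succeq^{\mathrm{Lexi}}$ is an unbiased refinement of $\succeq^{\mathrm{BiPoss}}$.

**1 implies 2.** Being unbiased, $\succeq$ induces the given polarities, and by SQC we may assume $X^0=\emptyset$. Preferential independence says that $A\succeq B$ depends only on the pair of differences $(A\setminus B,B\setminus A)$. Put $S^*=S^+\cup(X^-\setminus S)$. Both $\tau(S,T)$ and $(S^*,T^*)$ have the pair of differences $\tau(S\setminus T,T\setminus S)$. Hence $S\unrhd T\iff S^*\succeq T^*$, and $\unrhd$ is a weak order on $2^X$ satisfying preferential independence.

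If $\pi(x)=\pi(y)$, then $x\approx y$, by unbiasedness for equal polarities and by Balance for opposite ones. Exchanging a member of a set for an equally important non-member therefore preserves its $\approx$-class. Number the arguments within each level. When comparing $S$ with $T$, such exchanges let us assume that both meet every level in an initial segment, with the counts $|S_\lambda|$ and $|T_\lambda|$ unchanged.

If all counts agree, then $S=T$. Otherwise let $\lambda$ be the highest level where they differ, say with $|S_\lambda|>|T_\lambda|$. Then $\mathrm{OM}(S\setminus T)=\lambda>\mathrm{OM}(T\setminus S)$. Since $\succeq$ refines $\succeq^{\mathrm{BiPoss}}$, we get $S\setminus T\rhd T\setminus S$, and so $S\rhd T$. Thus $\unrhd$ compares counts lexicographically. By (2) and Proposition 1, $\succeq$ is $\succeq^{\mathrm{Lexi}}$. $\square$
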